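# A Direct Proof of the OM-2 Mistake Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Mistake bounds for online learning with several kernels are usually derived from general results on strongly convex regularizers. In this work we give a short, self-contained proof of the bound of Jie et al. for the OM-2 algorithm, with the same constants and the same negative term for margin errors. The idea is to bound the sum of the step sizes instead of the number of mistakes. All rounds then obey a single inequality, which follows from Hölder's inequality and calculus in one variable. We also show that the step sizes must be kept nonnegative, a condition that the original analysis uses tacitly.

## 1. Introduction

Part of the appeal of the Perceptron is that its analysis fits in a few lines. One bounds the norm of the weight vector from above, bounds its inner product with a competitor from below, and compares the two. This argument goes back to Novikoff [9]; Mohri and Rostamizadeh [8] give a concise version for nonseparable data. The same plan has been carried out for $p$-norms [2, 3] and for matrix norms [1].

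Jie et al. [4] followed it for OM-2, a multiclass Multi Kernel Learning (MKL) algorithm designed to update also on correct predictions with a small margin. Their proof has two sources of complexity. First, it imports the smoothness of the squared group norm from Kakade, Shalev-Shwartz and Tewari. In [6], that property rests on the strong convexity of squared $p$-norms, the duality between strong convexity and smoothness, and a composition theorem for group norms. Second, the proof separates mistakes from margin errors. The margin errors leave a residual sum, which is carried through the solution of a quadratic inequality and only then shown to be nonpositive. Orabona et al. [10] later analyzed aggressive updates within a general mirror descent framework, which also relies on Fenchel conjugates and takes strong convexity as an input.

In this paper we remove both complications. We show that each round increases the squared norm by at most a constant times its step size, whether or not it is a mistake. The sum of the step sizes then plays the role that the number of mistakes plays for the Perceptron, and no residual appears. We prove the one-round inequality by differentiating along the update, so neither duality nor a composition theorem is needed.

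The individual tools are classical. The differentiation is the one used for scalar coordinates in [2, 3] and [5, Example 3.2], and its first step for Euclidean blocks appears in [7, Lemma 7.1]. The property of the step size that we use is the one that makes the residual in [4] nonpositive. The simplification comes from applying it inside each round and changing the quantity being bounded.

Section 2 fixes the notation and Section 3 states the algorithm and the bound. Section 4 discusses negative steps, and Section 5 concludes. The entire proof is in Appendix A.

## 2. Preliminaries

We work in the setting of [4]. The examples $(\boldsymbol x_t,y_t)\in\mathbb X\times\mathbb Y$ arrive one at a time, and $\mathbb Y$ is a finite set of at least two labels.

**Multi-class classification.** There are $F$ feature maps $\psi^1,\dots,\psi^F$ from $\mathbb X$ into real Hilbert spaces of any dimension. The vector $\phi^j(\boldsymbol x,y)$ has one block per label, with $\psi^j(\boldsymbol x)$ in block $y$ and zeros elsewhere. Thus, for $y'\ne y$,

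$$\|\phi^j(\boldsymbol x,y)-\phi^j(\boldsymbol x,y')\|_2^2=2\|\phi^j(\boldsymbol x,y)\|_2^2 . \tag{1}$$

A bar denotes a tuple with one entry per kernel, as in $\bar\phi=(\phi^1,\dots,\phi^F)$ and $\bar{\boldsymbol w}=(\boldsymbol w^1,\dots,\boldsymbol w^F)$.

**Loss Function.** With $|a|_+=\max\{a,0\}$, the multiclass hinge loss is

$$\ell(\bar{\boldsymbol w},\boldsymbol x,y)=\max_{y'\ne y}\big|1-\bar{\boldsymbol w}\cdot\big(\bar\phi(\boldsymbol x,y)-\bar\phi(\boldsymbol x,y')\big)\big|_+ .$$

**Group Norm.** As in [4], we fix $1<p\le2$ and let $1/p+1/q=1$, so that $q\ge2$. We write $\|\bar{\boldsymbol w}\|_{2,p}=\big(\sum_j\|\boldsymbol w^j\|_2^p\big)^{1/p}$. The Cauchy–Schwarz and Hölder inequalities give

$$\bar{\boldsymbol u}\cdot\bar{\boldsymbol\theta}\le\|\bar{\boldsymbol u}\|_{2,p}\,\|\bar{\boldsymbol\theta}\|_{2,q}. \tag{2}$$

## 3. Algorithm

Algorithm 1 is OM-2 with two details made explicit: the label against which it updates, and the sign of the step.

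---

**Algorithm 1** OM-2

1. **Input:** $q\ge 2$. **Initialize:** $\bar{\boldsymbol\theta}_1=\mathbf 0$.
2. **for** $t=1,\dots,T$ **do**
3. &emsp; $\boldsymbol w_t^j=\frac1q\Big(\frac{\|\boldsymbol\theta_t^j\|_2}{\|\bar{\boldsymbol\theta}_t\|_{2,q}}\Big)^{q-2}\boldsymbol\theta_t^j$ for $j=1,\dots,F$
4. &emsp; Receive $\boldsymbol x_t$, predict $\hat y_t\in\operatorname{argmax}_y\bar{\boldsymbol w}_t\cdot\bar\phi(\boldsymbol x_t,y)$, receive $y_t$
5. &emsp; **if** $\hat y_t\ne y_t$ **then** $y'_t=\hat y_t$ **else** choose any label $y'_t$
6. &emsp; $\bar{\boldsymbol z}_t=\bar\phi(\boldsymbol x_t,y_t)-\bar\phi(\boldsymbol x_t,y'_t)$
7. &emsp; **if** $\ell(\bar{\boldsymbol w}_t,\boldsymbol x_t,y_t)>0$ **then** $\eta_t=\min\Big\{\Big|1-\frac{2\bar{\boldsymbol w}_t\cdot\bar{\boldsymbol z}_t}{\|\bar{\boldsymbol z}_t\|_{2,q}^2}\Big|_+,1\Big\}$ **else** $\eta_t=0$
8. &emsp; $\bar{\boldsymbol\theta}_{t+1}=\bar{\boldsymbol\theta}_t+\eta_t\bar{\boldsymbol z}_t$
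9. **end for**

---

In line 3, $\boldsymbol w^j_t=\mathbf 0$ when $\boldsymbol\theta^j_t=\mathbf 0$. When $\bar{\boldsymbol z}_t=\mathbf 0$ the step has no effect, and we set $\eta_t=1$ if the round is a mistake ($\hat y_t\neq y_t$) and $\eta_t=0$ otherwise.

This formulation covers both the pseudocode of [4] and the aggressive algorithm described in its text.

- The pseudocode always takes $y'_t=\hat y_t$. Then $\bar{\boldsymbol w}_t\cdot\bar{\boldsymbol z}_t\le0$, so the positive part in line 7, which is not written in [4], changes nothing.
- To update on margin errors, one takes $y'_t$ to be a highest-scoring wrong label. For normalized kernels the positive part again changes nothing, because a positive loss gives $2\bar{\boldsymbol w}_t\cdot\bar{\boldsymbol z}_t<2\le\|\bar{\boldsymbol z}_t\|_{2,q}^2$. For other kernels the bound can fail without it (Section 4).

Let $I=\{t:0<\bar{\boldsymbol w}_t\cdot\bar{\boldsymbol z}_t<1\}$ be the set of margin errors.

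**Theorem 1** (Jie et al. [4]). *Suppose that $\|\phi^j(\boldsymbol x_t,y_t)\|_2\le1$ for all $j\le F$ and $t\le T$. Given any $\bar{\boldsymbol u}$, put*

$$C=2qF^{2/q}\|\bar{\boldsymbol u}\|_{2,p}^2,\qquad L=\sum_{t=1}^T\ell(\bar{\boldsymbol u},\boldsymbol x_t,y_t).$$

*Then the number $M$ of mistakes made by Algorithm 1 obeys*

$$M\le C+L+\sqrt{LC}-\sum_{t\in I}\eta_t .$$

*Proof.* See Appendix A. □

The proof shows that $C+L+\sqrt{LC}$ bounds the total $S=\sum_t\eta_t$. This explains the negative term. Each mistake uses one unit of a fixed budget, and whatever is spent on margin errors is no longer available for mistakes.

The logarithmic dependence on the number of kernels follows as in [4].

**Corollary 1.** *If $F\ge3$ and $q=2\ln F$, then Theorem 1 holds with $C=4e\ln(F)\|\bar{\boldsymbol u}\|_{2,1}^2$.*

*Proof.* Here $q\ge2$, $F^{2/q}=e$ and $\|\bar{\boldsymbol u}\|_{2,p}\le\|\bar{\boldsymbol u}\|_{2,1}$. □

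## 4. An Example with Negative Steps

In this section we show that the positive part in line 7 cannot be dropped from the aggressive algorithm. The example plays no role in the proof of Theorem 1.

Take $F=1$, $q=2$, two labels, and $\psi^1(\boldsymbol x)=\boldsymbol x/\sqrt2$ on the unit disk of $\mathbb R^2$. Let $y_t=1$ and $y'_t=2$ throughout. The map $\boldsymbol x\mapsto(\boldsymbol x,-\boldsymbol x)/\sqrt2$ is a linear isometry, so we may identify $\bar{\boldsymbol z}_t$ with $\boldsymbol x_t$. We have $\bar{\boldsymbol w}_t=\bar{\boldsymbol\theta}_t/2$.

The instances $(1,0)$ and $(0,1)$ have margin zero and bring $\bar{\boldsymbol\theta}$ to $(1,1)$. Without the positive part, the following three rounds can then be repeated indefinitely.

| $\boldsymbol x_t$ | $\bar{\boldsymbol w}_t\cdot\bar{\boldsymbol z}_t$ | $\eta_t$ | $\bar{\boldsymbol\theta}_{t+1}$ |
|---|---|---|---|
| $(2/3,2/3)$ | $2/3$ | $-1/2$ | $(2/3,2/3)$ |
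| $(1,0)$ | $1/3$ | $1/3$ | $(1,2/3)$ |
| $(0,1)$ | $1/3$ | $1/3$ | $(1,1)$ |

All three rounds belong to $I$, and their steps add up to $1/6$. The competitor $\bar{\boldsymbol u}=(1,1)$ has $L=0$ and $C=8$. After 49 repetitions the bound would read $M\le8-49/6<0$.

## 5. Conclusion

The OM-2 bound is the Perceptron argument applied to the sum of the step sizes. One inequality per round accounts for mistakes and margin errors together, and two derivatives along a segment prove it. The resulting proof keeps the constants of [4] and uses no result from the theory of strongly convex regularizers.

## A. Appendix

*Proof of Theorem 1.* We write $\|\cdot\|$ for $\|\cdot\|_{2,q}$ and put $S=\sum_t\eta_t$. All steps lie in $[0,1]$. A mistake has $\bar{\boldsymbol w}_t\cdot\bar{\boldsymbol z}_t\le0$, hence $\eta_t=1$ and $t\notin I$. So $M+\sum_{t\in I}\eta_t\le S$, and it suffices to prove $S\le C+L+\sqrt{LC}$.

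**One round.** We claim that

$$\|\bar{\boldsymbol\theta}_{t+1}\|^2\le\|\bar{\boldsymbol\theta}_t\|^2+q\,\eta_t\|\bar{\boldsymbol z}_t\|^2. \tag{3}$$

Drop the index $t$, assume $\eta>0$, and let $\bar{\boldsymbol v}=\bar{\boldsymbol\theta}+s\bar{\boldsymbol z}$ for $0\le s\le\eta$. If this segment contains the origin, its endpoint has norm at most $\eta\|\bar{\boldsymbol z}\|$ and (3) is immediate. Otherwise $P(s)=\sum_j\|\boldsymbol v^j\|_2^q$ is positive, and¹

$$
\begin{aligned}
P'&=q\sum_j\|\boldsymbol v^j\|_2^{q-2}\,\boldsymbol v^j\cdot\boldsymbol z^j,\\
P''&=q\sum_j\|\boldsymbol v^j\|_2^{q-2}\Big(\|\boldsymbol z^j\|_2^2+(q-2)\frac{(\boldsymbol v^j\cdot\boldsymbol z^j)^2}{\|\boldsymbol v^j\|_2^2}\Big)
\le q^2\sum_j\|\boldsymbol v^j\|_2^{q-2}\|\boldsymbol z^j\|_2^2
\le q^2P^{1-2/q}\|\bar{\boldsymbol z}\|^2,
\end{aligned}
$$

by Cauchy–Schwarz and then Hölder. Let $f=P^{2/q}=\|\bar{\boldsymbol v}\|^2$. Line 3 gives $f'(0)=2q\,\bar{\boldsymbol w}\cdot\bar{\boldsymbol z}$. Since $x\mapsto x^{2/q}$ is concave, the chain rule gives $f''\le\frac2qP^{2/q-1}P''\le2q\|\bar{\boldsymbol z}\|^2$. By Taylor's formula and then line 7,

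$$f(\eta)-f(0)\le q\eta\big(2\bar{\boldsymbol w}\cdot\bar{\boldsymbol z}+\eta\|\bar{\boldsymbol z}\|^2\big)\le q\eta\|\bar{\boldsymbol z}\|^2 ,$$

which is (3).

**All rounds.** By (1), $\|\bar{\boldsymbol z}_t\|^2\le2F^{2/q}$, so summing (3) gives $\|\bar{\boldsymbol\theta}_{T+1}\|^2\le2qF^{2/q}S$. Whenever $\eta_t>0$ we have $y'_t\ne y_t$, and therefore $1-\ell(\bar{\boldsymbol u},\boldsymbol x_t,y_t)\le\bar{\boldsymbol u}\cdot\bar{\boldsymbol z}_t$. Together with (2), this yields

$$S-L\le\sum_t\eta_t\big(1-\ell(\bar{\boldsymbol u},\boldsymbol x_t,y_t)\big)\le\bar{\boldsymbol u}\cdot\bar{\boldsymbol\theta}_{T+1}\le\sqrt{CS}. \tag{4}$$

If $S\le L$ we are done. Otherwise, dividing (4) by $\sqrt S$ gives $\sqrt S\le\sqrt C+L/\sqrt S\le\sqrt C+\sqrt L$. Substituting this into the right-hand side of (4) gives $S\le C+L+\sqrt{LC}$. □

¹ If $\boldsymbol v^j$ vanishes at some $s_0$, its term in $P$ is $|s-s_0|^q\|\boldsymbol z^j\|_2^q$, which is twice continuously differentiable because $q\ge2$. Identically zero terms are omitted, and for the others the formulas extend to $s_0$ by continuity.
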